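# The Helly number of the integer points in a polyhedron is not computable

Claude

*Autonomous unpublished manuscript*

## Abstract

For a nonempty discrete set $S$, the Helly number $h(S)$ equals the largest number $f(S)$ of facets of a maximal $S$-free convex set. If $S$ is the set of integer points of a rational polyhedron $P\subseteq\mathbb R^d$, this number is at most $2^d$.

We prove that there is a fixed (large) dimension $d$ in which no algorithm computes it from $P$. This holds even if $P$ is the product of $\mathbb R^2$ and an integral polytope of which only one vertex depends on the input. In contrast, the number is computable, in every dimension, when the recession cone of $P$ has dimension at most one. For the sets $S$ that we construct, it is also undecidable whether $h(S\times\mathbb Z)=h(S)h(\mathbb Z)$.

## 1 Introduction

Let $S$ be a nonempty subset of $\mathbb R^d$. Its *Helly number* $h(S)$ is the least $m$ such that, whenever finitely many convex sets have no common point in $S$, at most $m$ of them already have no common point in $S$. A closed convex set is *$S$-free* when no point of $S$ lies in its interior. The *facet number* $f(S)$ is the least $m$ such that every inclusionwise maximal $S$-free set is a polyhedron with at most $m$ facets. Either number is infinite when no such $m$ exists.

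The equality $h(\mathbb Z^d)=2^d$ is due to Doignon [12], Bell [7] and Scarf [22], and $f(\mathbb Z^d)=2^d$ to Lovász [17]. The bound $f(P\cap\mathbb Z^d)\le 2^d$ was obtained by Basu et al. [6] for rational polyhedra $P$ and by Morán and Dey [19] for all convex sets. Averkov [3] proves that $f$ and $h$ agree on discrete sets. Conforti and Di Summa [10] prove that $h(S)\le(d+1)f(S)$ for closed sets $S\ne\mathbb R^d$, and that discrete sets satisfy

$$h(S_1\times S_2)\ge h(S_1)h(S_2).$$

For $S_2=\mathbb Z^k$ this inequality is due to Averkov and Weismantel [4], who also show that it can be strict.

Both parameters matter in integer programming, where $S=P\cap\mathbb Z^d$ describes integer variables subject to fixed linear constraints. The Helly number is the largest size of a minimal system of further inequalities that is infeasible over $S$. The facet number bounds the number of linear pieces of the cut-generating functions obtained from maximal $S$-free sets [6, 9]. The task of evaluating these parameters for structured sets is put forward in [3] and [11]. Exact values or bounds are known for differences of lattices [11], crystals [13], exponential lattices [1] and other product sets [2], each by its own argument.

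We ask whether there is a general method, at least for $S=P\cap\mathbb Z^d$ with $P$ rational. There are reasons to expect one. The answer lies between $1$ and $2^d$. For fixed $d$, one can optimize over $S$ and count its points in polynomial time [16, 5]. Moreover, in one-parameter families of polyhedra, all properties expressible in linear integer arithmetic are eventually periodic [8]. We show that nevertheless no such method exists.

In Section 2 we collect our tools and show that $h(P\cap\mathbb Z^d)$ is computable if the recession cone of $P$ has dimension at most one. In Section 3 we associate with every recursively enumerable set $W$ of positive integers a family of integral polytopes $Q_t$ in a fixed space. One vertex of $Q_t$ moves along a line as the integer $t$ varies, and the others are fixed. Let $S_t$ be the set of integer points of $Q_t\times\mathbb R^2$. In Section 4 we prove our main result: there is a constant $\rho$ such that, for all sufficiently large $t$,

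$$f(S_t)=h(S_t)=\begin{cases}\rho&\text{if $t$ divides an element of $W$,}\\ \rho-1&\text{otherwise.}\end{cases}$$

Hence $f$ and $h$ are not computable, and two is the least dimension of the recession cone for which this happens. In Section 5 we show that, for the same values of $t$, the equality $h(S_t\times\mathbb Z)=h(S_t)h(\mathbb Z)$ holds exactly in the first case. Equality in the product inequality is therefore undecidable. The ambient dimension depends on a Diophantine representation of $W$, and we do not estimate it.

The closest earlier result known to us is the NP-hardness of finding a largest empty convex subset of a finite set in $\mathbb R^3$ [14]. Hilbert's tenth problem has been related to other questions on polytopes, such as rational realizability [23] and flag numbers [25]. We borrow two standard devices from realizability theory, von Staudt's encoding of arithmetic and the Lawrence construction (see [24]). Our main number-theoretic tool is an addition theorem of Peng [20].

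## 2 Convex position in cylinders

We write $[m]=\{1,\dots,m\}$, and $[x,y]$ for a segment. Convex, affine and linear hulls are denoted by $\operatorname{conv}$, $\operatorname{aff}$ and $\langle\cdot\rangle$. An integer vector or linear form is *primitive* if its entries are coprime.

A finite set $T\subseteq S$ is in *$S$-convex position* if $s\notin\operatorname{conv}(T\setminus\{s\})$ for every $s\in S$. We use the following result of Hoffman [15] and Averkov [3]; see also [10, Section 2].

**Theorem 1** *If $S$ is nonempty and discrete, then $f(S)=h(S)=\sup\{|T|: T\subseteq S\text{ is in $S$-convex position}\}$.*

Suppose $S$ consists of the lattice points of a convex set. Then two distinct points of a set in $S$-convex position cannot be congruent modulo any $q\ge2$, since a point of $S$ would lie between them. For $q=2$ this is the *parity argument*.

**Theorem 2** *There is an algorithm that computes $h(P\cap\mathbb Z^d)$ for every $d$ and every rational polyhedron $P\subseteq\mathbb R^d$ that contains an integer point and has a recession cone of dimension at most one.*

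*Proof.* Let $S=P\cap\mathbb Z^d$. After a unimodular transformation, the projection of $P$ onto the first $d-1$ coordinates is bounded. Let $F$ be the set of its integer points, and fix $m\le 2^d$ and $z_1,\dots,z_m\in F$.

For $z\in F$ and $I\subseteq[m]$, consider the rational polytope of all $\mu\in\mathbb R^I_+$ with $\sum\mu_i=1$ and $\sum\mu_iz_i=z$. The point $(z,x)$ lies in $\operatorname{conv}\{(z_i,x_i):i\in I\}$ if and only if this polytope has vertices $\mu,\mu'$ with $\sum\mu_ix_i\le x\le\sum\mu'_ix_i$. Hence the existence of integers $x_1,\dots,x_m$ for which the points $(z_i,x_i)$ are distinct, belong to $S$ and are in $S$-convex position is a sentence of Presburger arithmetic. Such sentences are decidable, and only finitely many of them have to be checked. Theorem 1 completes the proof. $\square$

Let now $\Lambda$ be a lattice, $Q$ a polytope with vertex set $V\subseteq\Lambda$, $F=Q\cap\Lambda$ and $S=F\times\mathbb Z^k$. The *fiber* of a finite set $T\subseteq S$ above $z$ is $T_z=\{x:(z,x)\in T\}$. For any point $z$ we define

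$$M(z)=\{x\in\mathbb R^k:(z,x)\in\operatorname{conv}(T\cap(V\times\mathbb Z^k))\}.$$

Thus $M(z)$ is the union of the sets $\sum_{\mu_v>0}\mu_v\operatorname{conv}(T_v)$ over all ways of writing $z$ as a convex combination $\sum_{v\in V}\mu_vv$. It depends only on the fibers above the vertices.

We say that a finite set $U$ of lattice points *fences* a set $M$ if no lattice point $x$ lies in $\operatorname{conv}(M\cup(U\setminus\{x\}))$.

**Lemma 3** *Let $T\subseteq S=F\times\mathbb Z^k$ be finite.*

a) *If $T$ is in $S$-convex position, then every fiber is in $\mathbb Z^k$-convex position, and $M(c)\cap\mathbb Z^k=\emptyset$ for all $c\in F\setminus V$.*

b) *Suppose that $F\setminus V$ is partitioned into* cells*, each consisting of all the non-vertex lattice points of some face of $Q$. Suppose that $T_v$ is in $\mathbb Z^k$-convex position for all $v\in V$, and that for each cell $C$ the points of $T$ above $C$ fence*
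$$M(C)=\{(z,x):z\in\operatorname{aff}(C),\ x\in M(z)\}.$$
*Then $T$ is in $S$-convex position.*

*Proof.* Part a) follows from the definition. For b), suppose that $s=(z,x)\in S$ is a convex combination, with positive coefficients, of points of $T\setminus\{s\}$. These points lie above every face containing $z$. If $z\in V$, this contradicts the assumption on $T_z$. If $z$ belongs to a cell $C$, they lie above $V\cup C$. The weighted mean of those above $V$, if there are any, lies above $\operatorname{aff}(C)$, because $s$ and the remaining points do. This mean belongs to $M(C)$, contrary to the fencing assumption. $\square$

When $C=\{c\}$ we identify $M(C)$ with $M(c)$. The next lemma will also be applied after affine unimodular changes of coordinates.

**Lemma 4** *The set $\{0,1\}^k$ fences each of the following subsets of $\mathbb R^k$:*

a) *$\{x:0<x_k<1\}$;*

b) *$[0,1]^k\setminus\{0,1\}^k$;*

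c) *$\{x\in(-1,1)^k:x_1+\dots+x_k>0\}$.*

*Proof.* Let $M$ be one of these sets, and suppose that $x\in\mathbb Z^k$ lies in $\operatorname{conv}(M\cup(\{0,1\}^k\setminus\{x\}))$. In case a), $x_k\in\{0,1\}$, so $x$ is a convex combination of vertices of the cube other than $x$, which is impossible. In cases b) and c), $x\in\{0,1\}^k$. Case b) is impossible because $x$ is an extreme point of the cube. In case c), $x\neq0$ because its coordinate sum is positive. Hence some $x_i=1$, and we conclude as in a). $\square$

### 2.1 Sums of parallelograms

A *tile* is a set of four points in $\mathbb Z^2$-convex position. By Pick's formula, any three of them span a triangle of area $1/2$. So the tiles are exactly the vertex sets of the lattice parallelograms whose edge vectors form a basis of $\mathbb Z^2$. The center of a tile lies in $\frac12\mathbb Z^2$ and is therefore well defined modulo any odd prime.

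The following theorem is due to Peng [20]; see also [21].

**Theorem 5** *Let $q$ be a prime. If a sequence of $2q-1$ nonzero vectors of $\mathbb F_q^2$ has at most $q-1$ terms on each line through the origin, then every vector of $\mathbb F_q^2$ is the sum of a subsequence.*

**Corollary 6** *Let $q$ be an odd prime. A Minkowski sum of $q-1$ tiles meets every residue class modulo $q$, except possibly the class of the sum of their centers. A sum of $q$ tiles meets every class.*

*Proof.* Modulo $q$, a sum of $q-1$ tiles is a translate of the set $\Sigma$ of subsequence sums of their $2q-2$ edge vectors. A line through the origin contains at most one edge vector of each tile.

Suppose some line contains $q-1$ of these vectors. By the Cauchy–Davenport theorem, their subsequence sums fill the line, and those of the other $q-1$ vectors meet all its cosets. So $\Sigma=\mathbb F_q^2$. Otherwise Theorem 5 applies after appending any vector $g\neq0$, so $\Sigma+\{0,g\}=\mathbb F_q^2$ for all $g\ne0$. In both cases at most one class is missed.

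The sum of the tiles is symmetric about the sum of their centers. A missed class is therefore fixed by this symmetry, which proves the first statement. The second follows because a tile meets more than one class. $\square$

## 3 From Diophantine equations to polytopes

Throughout the rest of the paper, $W$ is a recursively enumerable set of positive integers.

### 3.1 Parallel vectors

Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb Z^n$. For a linear map $\pi:\mathbb Z^n\to\mathbb Z^2$ we write $\pi_i=\pi(e_i)$, and we extend $\pi$ linearly to $\mathbb R^n$. Given a list $\mathcal P$ of pairs of vectors in $\mathbb Z^n$, we call $\pi$ *admissible* if $\pi(\ell)$ and $\pi(\ell')$ are linearly dependent for all $(\ell,\ell')\in\mathcal P$.

**Lemma 7** *There are $n\ge7$ and a finite list $\mathcal P$ of pairs of nonzero vectors in $\mathbb Z^n$ such that:*

a) *For every $\alpha\in W$ and every integer $\beta\ge1$, there is an admissible $\pi$ with $\pi_1=(1,0)$, $\pi_2=(0,1)$, $\pi_3=(1,1)$, $\pi_4=(0,\alpha)$, $\pi_6=(\beta,0)$ and $\pi_5=\pi_7=0$.*

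b) *If $\pi$ is admissible and $0,\pi_1,\pi_2,\pi_3$ are distinct modulo $3$, then $\pi_2$ and $\pi_6-\pi_7$ are linearly independent. If in addition $\pi_2$ is primitive, then $\pi_4-\pi_5=\alpha\pi_2$ for some $\alpha\in W$.*

c) *For each pair in $\mathcal P$, one of the coordinates $4,5$ and one of the coordinates $6,7$ vanish on both vectors.*

*Proof.* By the theorem of Davis, Putnam, Robinson and Matiyasevich [18], $W$ is the set of values taken by one unknown, say $\alpha_1$, on the integer zeros of an integer polynomial. Add, in new unknowns, an equation stating that $\alpha_2-1$ is a sum of four squares. It forces $\alpha_2\ge1$ even over $\mathbb Q$, and over $\mathbb Z$ it allows every positive value. By introducing further unknowns, we rewrite the system in unknowns $\alpha_1,\dots,\alpha_s$ so that each equation has the form $\alpha_i=1$, $\alpha_i+\alpha_j=\alpha_k$ or $\alpha_i\alpha_j=\alpha_k$.

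Let $n=2s+5$. We name the vectors $\pi_1,\dots,\pi_n$ by $u,v,w,z,z'$ and $u_i,v_i$ for $i\in[s]$, the first seven being $u,v,w,v_1,z,u_2,z'$ in this order. Writing $\parallel$ for linear dependence, we let $\mathcal P$ express the conditions

$$w-v\parallel u,\qquad z\parallel u,\quad z\parallel v,\qquad z'\parallel u,\quad z'\parallel v,$$
$$u_i\parallel u,\qquad v_i\parallel v,\qquad u_i-v_i\parallel u-v\qquad(i\in[s]),$$

and, for each equation of the three kinds respectively,

$$u_i-u\parallel v,\qquad u_i+u_j-u_k\parallel v,\qquad u+v_i\parallel u_j+v_k .$$

Part c) holds by inspection.

Suppose that $u,v$ are linearly independent. Then the conditions say exactly that $w-v\parallel u$, that $z=z'=0$, and that $u_i=\alpha_iu$ and $v_i=\alpha_iv$ for a rational solution $(\alpha_i)$ of the system. This gives a).

In b), $u\neq0$. If $v\parallel u$, then $0,u,v,w$ lie on a line, whose integer points form only three classes modulo $3$. Hence $u,v$ are independent, and so are $\pi_2=v$ and $\pi_6-\pi_7=\alpha_2u$. If $v$ is primitive, then $\alpha_iv\in\mathbb Z^2$ implies $\alpha_i\in\mathbb Z$ for all $i$, so $\alpha_1\in W$. $\square$

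We now choose integer linear forms $g_0,\dots,g_r$ on $\mathbb R^n$. Let $g_i(\xi)=\xi_i$ for $i\in[n]$. For each $(\ell,\ell')\in\mathcal P$, take integer forms whose common kernel is $\langle\ell,\ell'\rangle$. By Lemma 7 c), we can add multiples of coordinate forms vanishing on $\ell,\ell'$ so that each of these forms satisfies $g(e_4)=g(e_5)$ and $g(e_6)=g(e_7)$. Multiply them by $3$. The resulting forms, together with $3(\xi_6+\xi_7)$, are $g_{n+1},\dots,g_r$. Finally let $g_0=-(g_1+\dots+g_r)$.

The *weight vector* $\kappa$ of a pair $(\ell,\ell')$ has entries $\kappa_j=|g_j(\ell)|+|g_j(\ell')|$ for $0\le j\le r$. Put $|\kappa|=\sum_j\kappa_j$ and

$$\Delta_\kappa=\{\xi\in\mathbb R^n:|g_j(\xi)|\le\kappa_j\text{ for }0\le j\le r\}.$$

Then

$$[-\ell,\ell]+[-\ell',\ell']\subseteq\Delta_\kappa,\qquad\text{and}\qquad\Delta_\kappa\subseteq\langle\ell,\ell'\rangle\ \text{ if }(\ell,\ell')\in\mathcal P.\tag{1}$$

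Fix a prime $p>16$ such that $p\ge2|\kappa|$ for every pair in $\mathcal P$ and for the additional pair $(e_2,e_6-e_7)$. For the additional pair, increase $\kappa_0$ until $|\kappa|=p+1$, and call the result $\kappa^*$. The first inclusion in (1) remains true for $\kappa^*$. Every $\xi\in\Delta_{\kappa^*}$ satisfies $|\xi_2|\le1$ and vanishes outside the coordinates $2,6,7$.

### 3.2 The polytopes $Q_t$

We first describe the plan. A set in convex position that attains the parity bound will have a single point above certain vertices of $Q_t$, and these points will define a map $\pi$. By Lemma 3 a), each non-vertex lattice point of $Q_t$ imposes a condition on the fibers above the vertices. We place these lattice points in separate faces, so that each condition can be analyzed on its own.

Define $\gamma_0,\dots,\gamma_r\in\mathbb Z^{r-n}$ as follows: $\gamma_0=0$; $\gamma_i=-(g_{n+1}(e_i),\dots,g_r(e_i))$ for $i\in[n]$; and $\gamma_{n+1},\dots,\gamma_r$ are the unit vectors. Let

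$$\delta_j=(1,0,3p\gamma_j,0)\in\mathbb Z^{r-n+3}.$$

Then $\delta_4=\delta_5$ and $\delta_6=\delta_7$. The vectors $\delta_4,\delta_6$ are linearly independent, thanks to the form $3(\xi_6+\xi_7)$. Moreover

$$\sum_{j=0}^r\lambda_j\delta_j=0\iff\text{there is }\xi\in\mathbb R^n\text{ with }\lambda_j=g_j(\xi)\text{ for all }j.\tag{2}$$

Let $\tau$ be the last unit vector of $\mathbb Z^{r-n+3}$. For a positive integer $t$, put $\delta_*=\delta_4+pt\,\tau$.

Consider the following *pieces*:

- the segments $[0,\delta_j]$ for $j\in\{0,\dots,r,*\}$;
- for each $0\le i<j\le3$, a copy of the triangle with vertices $(0,0),(1,0),(2,3)$ in the plane of the first two coordinates.

Introduce one new coordinate for each piece, and translate the piece by the corresponding unit vector. Let $K$ be the convex hull of the translated pieces. Each of them is a face of $K$. We denote the endpoints of the $j$th segment by $a'_j$ and $a_j=a_j'+\delta_j$, and the vertices of the triangles, in the above order, by $w^0_{ij},w^1_{ij},w^2_{ij}$.

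Let $A$ be the set of vertices of $K$ other than $a_*$ and $a_*'$. For each $a\in A$, introduce a further coordinate with unit vector $\eta_a$, and call $\tilde a=a+2\eta_a$ the *twin* of $a$. Let $B$ be the convex hull of $K$ and the twins.

**Lemma 8** *The integer points of $B$ are its vertices, the barycenters of the six triangles, and the midpoints $a+\eta_a$ for $a\in A$. No two of them are congruent modulo an odd prime.*

*Proof.* An integer point of $K$ lies in a piece. The segments contain only their endpoints, and each triangle contains only its vertices and its barycenter. By inspection, the difference of two distinct integer points of $K$ is primitive.

Write an integer point of $B$ as $(1-\sum\mu_a)z+\sum\mu_a\tilde a$ with $z\in K$. Then $\mu_a\in\{0,\frac12,1\}$. Two coefficients equal to $\frac12$ would give two vertices of $K$ congruent modulo $2$. If the only nonzero coefficient is $\mu_a=\frac12$, then $z$ is an integer point congruent to $a$ modulo $2$, so $z=a$. This proves the first statement.

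Two integer points congruent modulo an odd prime have the same $\eta$-coordinates, as these lie in $\{0,1,2\}$. They therefore coincide or both lie in $K$, which proves the second statement. $\square$

Every coordinate except the $\tau$-coordinate varies on $B$ by at most some constant $\Gamma\ge3$ independent of $t$. Fix a prime $N>(2p+2)\Gamma$. From now on we assume $t\ge N$.

We attach two kinds of *gadgets* to $B$. Each gadget has its own new coordinates, whose unit vectors are called its *apexes*.

A *test of type $(m,b)$*, where $b$ is an integer point of $mB$, has $N-m$ apexes $o$ and one *center*

$$c=\frac1N\Big(b+\sum_o o\Big).$$

We use the following tests, all of which have $m\le 2p+2<N/2$:

- for each $a\in A$, a *trimmer*, of type $(4,\,4\tilde a)$;
- for the weight vector $\kappa$ of each pair in $\mathcal P$, and for $\kappa=\kappa^*$, a *probe*, of type $\big(2|\kappa|,\ \sum_{j=0}^r\kappa_j(a_j+a_j')\big)$;
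- for $i=4$ and $i=5$, a *ruler*, of type $(4,\ a_i+a_6+a_7'+a_*')$.

A *link modulo $q$*, where $q$ is an odd prime, is built on distinct points $(b_1,b_2,b_3,b_4)$ of $A$ with $b_1-b_2+b_3-b_4\equiv0\pmod q$. Its apexes form four sets $O_1,\dots,O_4$ of size $(q-1)/2$. It has four centers

$$c_i=\frac1q\Big(b_i+\sum_{o\in O_i\cup O_{i+1}}o\Big),$$

with indices taken modulo $4$. Note that $c_1-c_2+c_3-c_4$ is an integer vector. We use the following links:

- modulo $p$, on $(a_j,a_j',a_0',a_0)$ for each $j\in[r]$;
- modulo $N$, on $(a_6,a_6',a_7',a_7)$;
- modulo $3$, on $(a_i,a_i',w_{ij}^0,w_{ij}^1)$ and on $(a_j,a_j',w_{ij}^1,w_{ij}^2)$ for all $0\le i<j\le3$.

Every point of $A$ occurs in some link.

Let $Q_t$ be the convex hull of $B$ and all the apexes. Let $\Lambda$ be the lattice generated by the integer vectors and all the centers, and put

$$S_t=(Q_t\cap\Lambda)\times\mathbb Z^2 .$$

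The lattice $\Lambda$ does not depend on $t$, and $a_*$ is the only vertex that does.

**Lemma 9** *Let $L=\lfloor pt/N\rfloor$. The set $Q_t\cap\Lambda$ consists of the integer points of $B$, the apexes, the centers and, for the center $c$ of each ruler, the points $c+\tau,\dots,c+L\tau$.*

*Proof.* We begin with an observation on $\Lambda$.

**Claim.** *A vector of $\Lambda$ whose apex coordinates are all integers is an integer vector.*

*Proof of claim.* Write the vector as an integer vector plus an integer combination of centers. The coefficient of the center of a test is divisible by $N$. The coefficients of the centers of a link satisfy $k_{i-1}+k_i\equiv0\pmod q$, so their contribution is $k_1(c_1-c_2+c_3-c_4)$ plus an integer vector. $\diamond$

Let $z\in Q_t\cap\Lambda$. Its apex coordinates are nonnegative and have sum at most $1$. Call a gadget *active* if one of its apex coordinates in $z$ is not an integer. If no gadget is active, the claim shows that $z$ is an apex or an integer point of $B$.

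The apex coordinates of an active test have a common fractional part, which is at least $1/N$. So their sum exceeds $1/2$. For an active link, the coordinates in $O_i$ have a common fractional part $s_i/q$, and $s_1+s_3\equiv s_2+s_4\pmod q$. Thus $\sum s_i\ge2$, and the sum of the coordinates is at least $\frac{q-1}{2q}\sum s_i>1/2$. We may therefore assume that exactly one gadget is active. Then its apex coordinates are less than $1$, and all other apex coordinates vanish.

Suppose the active gadget is a test of type $(m,b)$ with center $c$. Its apex coordinates must equal $1/N$. By the claim, $z-c$ is an integer vector, and $b+N(z-c)\in mB$. Since $N>m\Gamma$, we have $z-c=\nu\tau$ for an integer $\nu$. On $mB$, the $\tau$-coordinate lies between $0$ and $pt$ times the coordinate of the piece $*$. This gives $\nu=0$ for trimmers and probes, and $0\le\nu\le L$ for rulers. All these values occur for a ruler, because $b+\lambda(\delta_*-\delta_i)\in4B$ for $0\le\lambda\le1$.

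Suppose the active gadget is a link. Then $\sum s_i\le2q/(q-1)$, so either $\sum s_i=2$, or $\sum s_i=q=3$. In the first case $s_1+s_3=s_2+s_4=1$, so $z$ has the same apex coordinates as some $c_i$. By the claim, $b_i+q(z-c_i)$ is an integer point of $B$ congruent to $b_i$ modulo $q$. Lemma 8 gives $z=c_i$.

In the second case, write $O_i=\{o_i\}$. The congruence forces $z=(o_i+2o_{i+2})/3$ for some $i$. Then

$$c_i-c_{i+1}+o_{i+2}-z=(b_i-b_{i+1})/3$$

is an integer vector by the claim, contradicting Lemma 8. $\square$

We call $c,c+\tau,\dots,c+L\tau$ the *points of the ruler*. Note that $L\ge1$.

The polytope $Q_t$ is an iterated pyramid over $K$. Hence the convex hull of any face of $K$ together with any twins and apexes is a face of $Q_t$. It follows that the non-vertex lattice points are partitioned into cells as in Lemma 3 b). The points of a ruler form one cell, and every other cell is a single point. The corresponding faces are:

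- the triangle, for a barycenter;
- the edge $[a,\tilde a]$, for a midpoint;
- $\operatorname{conv}(\{b_i\}\cup O_i\cup O_{i+1})$, for the center $c_i$ of a link;
- the convex hull of $\tilde a$ and the apexes, for a trimmer;
- the convex hull of all the segment pieces and the apexes, for a probe or a ruler.

## 4 The Helly number of $S_t$

Partition $Q_t\cap\Lambda$ into *blocks* as follows. Each pair $\{a,\tilde a\}$ is a block. The points $c+\nu\tau$ of each ruler form two blocks, according to the parity of $\nu$. Every other point is a block on its own. Let $\rho$ be four times the number of blocks. This number does not depend on $t$.

The points of a block are congruent modulo $2\Lambda$. By the parity argument, a set in $S_t$-convex position has at most four points above each block. Therefore $h(S_t)\le\rho$.

We need formulas for $M$ at the lattice points of probes and rulers. Suppose that $T_a=\{x_a\}$ for all $a\in A$, and put

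$$y_j=x_{a_j}-x_{a_j'}\qquad(0\le j\le r).$$

For a given test, let $Z=\sum_o\operatorname{conv}(T_o)$, where $o$ runs over its apexes.

Let $c$ be the center of a probe. In a representation of $Nc$ by vertices, $a_j$ and $a_j'$ have coefficients $\kappa_j+\lambda_j$ and $\kappa_j-\lambda_j$, where $|\lambda_j|\le\kappa_j$ and $\sum\lambda_j\delta_j=0$. By (2),

$$N\,M(c)=Z+\sum_{j=0}^r\kappa_j(x_{a_j}+x_{a_j'})+\Big\{\sum_{j=0}^rg_j(\xi)y_j:\xi\in\Delta_\kappa\Big\}.\tag{3}$$

Let $c$ be the center of the ruler with index $i$, and let $\sigma$ be real. The point $c+\sigma\tau$ lies in $Q_t$ exactly when $\lambda=N\sigma/(pt)$ belongs to $[0,1]$. In a representation of $N(c+\sigma\tau)$, the coefficient of $a_*$ is $\lambda$. As $\delta_4,\delta_6$ are independent, the coefficient of $a_i$ is $1-\lambda$, and those of $a_6,a_7$ add up to $1$. Thus, if $T_{a_*}$ and $T_{a_*'}$ are nonempty,

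$$\begin{aligned}N\,M(c+\sigma\tau)={}&Z+x_{a_i}+x_{a_6}+x_{a_7'}-\lambda y_i+[0,y_7-y_6]\\&+(1-\lambda)\operatorname{conv}(T_{a_*'})+\lambda\operatorname{conv}(T_{a_*}).\end{aligned}\tag{4}$$

**Lemma 10** *If $h(S_t)=\rho$, then $t$ divides an element of $W$.*

*Proof.* Let $T$ be in $S_t$-convex position with $|T|=\rho$. It has four points above each block. In particular, the fibers above the apexes and above $a_*,a_*'$ are tiles. We repeatedly use Lemma 3 a).

*Links and trimmers.* Consider a link modulo $q$, and let $\zeta_i$ be the sum of the centers of the tiles above $O_i$. The set $qM(c_i)$ contains $T_{b_i}+\sum_{o\in O_i\cup O_{i+1}}T_o$ and avoids $q\mathbb Z^2$. By Corollary 6, every $x\in T_{b_i}$ satisfies

$$x\equiv-\zeta_i-\zeta_{i+1}\pmod q.$$

Distinct points of a fiber are not congruent modulo $q$, so $|T_a|\le1$ for all $a\in A$.

Let $c$ be the center of the trimmer of $a$. If $T_{\tilde a}$ were a tile, $NM(c)$ would contain a sum of $N$ tiles and would meet $N\mathbb Z^2$. So $|T_{\tilde a}|\le3$. Since $|T_a|+|T_{\tilde a}|=4$, each $T_a$ is a single point $x_a$. Every link now gives

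$$x_{b_1}-x_{b_2}+x_{b_3}-x_{b_4}\equiv0\pmod q.\tag{5}$$

In particular, $y_j\equiv y_0\pmod p$ for $j\in[r]$, and $y_6\equiv y_7\pmod N$. The links modulo $3$ give

$$y_j-y_i\equiv x_{w_{ij}^0}+x_{w_{ij}^1}+x_{w_{ij}^2}\pmod3\qquad(0\le i<j\le3).$$

One third of the right-hand side lies in the set $M$ of a barycenter, so it is not an integer vector. Thus $y_0,y_1,y_2,y_3$ are distinct modulo $3$.

Define

$$\pi(\xi)=\frac1p\sum_{j=0}^rg_j(\xi)y_j=\frac1p\sum_{j=1}^rg_j(\xi)(y_j-y_0).$$

This map sends $\mathbb Z^n$ to $\mathbb Z^2$. The choice of the forms $g_j$ gives

$$p(\pi_4-\pi_5)=y_4-y_5,\qquad p(\pi_6-\pi_7)=y_6-y_7,\qquad p\pi_i\equiv y_i-y_0\pmod 3\quad(i\in[n]).$$

Hence $0,\pi_1,\pi_2,\pi_3$ are distinct modulo $3$.

*Probes.* Suppose that $\pi(\ell),\pi(\ell')$ are independent for some pair in $\mathcal P$, with weight vector $\kappa$. By (1), $\pi(\Delta_\kappa)$ contains an integer translate of $2\operatorname{conv}\{0,\pi(\ell),\pi(\ell')\}$. Every nondegenerate lattice triangle contains one of area $1/2$, and the double of the latter contains a tile. So $p\,\pi(\Delta_\kappa)$ contains a sum of $p\ge2|\kappa|$ tiles. Since $Z$ contains a sum of $N-2|\kappa|$ tiles, Corollary 6 shows that the set (3) meets $N\mathbb Z^2$, a contradiction. Therefore $\pi$ is admissible.

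By Lemma 7 b), $\pi_2$ and $y_7-y_6$ are independent. Let $\omega$ be a primitive form vanishing on $y_7-y_6$. This vector is a nonzero element of $N\mathbb Z^2$. Hence, for every $X\subseteq\mathbb R^2$,

$$\omega(X)\cap N\mathbb Z\ne\emptyset\quad\Longrightarrow\quad(X+[0,y_7-y_6])\cap N\mathbb Z^2\ne\emptyset.\tag{6}$$

Also, $\omega$ maps the convex hull of a tile onto an interval of length at least $1$.

For the probe with weights $\kappa^*$, the set (3) contains a translate of $Z+[-p\pi_2,p\pi_2]+[0,y_7-y_6]$. By (6),

$$N-2p-2+2p\,|\omega(\pi_2)|<N.$$

As $\omega(\pi_2)\ne0$, we obtain $|\omega(\pi_2)|=1$. So $\pi_2$ is primitive, and Lemma 7 b) provides $\alpha\in W$ with

$$|\omega(y_4-y_5)|=p\alpha.\tag{7}$$

*Rulers.* Let $y_*$ be the difference of a point of $T_{a_*}$ and a point of $T_{a_*'}$. Consider the ruler with index $i\in\{4,5\}$ and center $c$, and put $\theta=\omega(y_*-y_i)/(pt)$. By (4), there is a translate $Z'$ of $Z$ such that

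$$N\,M(c+\nu\tau)\supseteq Z'+\frac{N\nu}{pt}(y_*-y_i)+[0,y_7-y_6]\qquad(\nu=0,\dots,L).$$

The interval $\omega(Z')$ has length at least $N-4$. By (6), the points $0,\theta,\dots,L\theta$ lie in an open arc of length $4/N<1/2$ in $\mathbb R/\mathbb Z$.

Lift this arc to a real interval. Consecutive points then differ by the unique number $\bar\theta\equiv\theta\pmod1$ with $|\bar\theta|<1/2$. So $L|\bar\theta|<4/N$. Since $L\ge pt/(2N)$, it follows that $pt|\bar\theta|<8$. In other words, $\omega(y_*-y_i)$ is at distance less than $8$ from $pt\mathbb Z$.

This holds for both $i=4$ and $i=5$. By (7), $p\alpha$ is at distance less than $16$ from $pt\mathbb Z$. That distance is a multiple of $p>16$, so it is zero, and $t$ divides $\alpha$. $\square$

**Lemma 11** *We have $h(S_t)\ge\rho-1$. If $t$ divides an element of $W$, then $h(S_t)=\rho$.*

*Proof.* We construct sets that satisfy Lemma 3 b). We start from any vectors $y_0,\dots,y_r\in p\mathbb Z^2$ such that

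$$y_0,\dots,y_3\text{ are distinct modulo }3,\qquad y_4,y_5\in\{0\}\times pt\mathbb Z,\qquad y_6,y_7\in N\mathbb Z\times\{0\}.\tag{8}$$

Put $x_{a_j'}=0$ and $x_{a_j}=y_j$ for $0\le j\le r$, and

$$x_{w^0_{ij}}=0,\qquad x_{w^1_{ij}}=y_i,\qquad x_{w^2_{ij}}=y_i+y_j .$$

Then (5) holds for every link. Let $T_{a_*}=T_{a_*'}=\{0,1\}^2$, and for $a\in A$ let

$$T_a=\{x_a\},\qquad T_{\tilde a}=x_a+(\{0,1\}^2\setminus\{0\}).$$

It remains to choose tiles above the apexes so that Lemma 4 provides a fence for each cell. The fence is then placed above the cell. Note that, by translating the tile of one apex, we can translate the sets $NM$ of a test by any integer vector without affecting other gadgets.

*Midpoints and barycenters.* At a midpoint, $M=x_a+\frac12\operatorname{conv}(\{0,1\}^2\setminus\{0\})$. At a barycenter, $M$ is the point $(2y_i+y_j)/3$, which is not an integer vector by (8). Lemma 4 b) applies in both cases.

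*Links.* Give one apex in each of $O_1,O_3$ the tile $U=\{(0,0),(1,0),(1,1),(2,1)\}$. Give one apex in each of $O_2,O_4$ the tile $U'=\{(1,0),(1,1),(0,1),(0,2)\}$, and give all other apexes the tile $\{0,1\}^2$. For each $i$, the convex hulls of the tiles above $O_i\cup O_{i+1}$ add up to

$$\operatorname{conv}(U)+\operatorname{conv}(U')+(q-3)[0,1]^2\subseteq[0,q]^2 .$$

This sum avoids the four corners of $[0,q]^2$, because $(2,0),(0,1)\notin\operatorname{conv}(U)$ and $(0,0),(1,2)\notin\operatorname{conv}(U')$. By (5), there are $\zeta_1,\dots,\zeta_4\in\mathbb Z^2$ with $x_{b_i}+\zeta_i+\zeta_{i+1}\equiv0\pmod q$ for all $i$. Translate one tile of $O_i$ by $\zeta_i$. Then Lemma 4 b) applies to each $M(c_i)$.

*Trimmers.* For later use, we treat fibers in $\mathbb Z^k$ for both $k=2$ and $k=3$. Let $T_{\tilde a}=x+(\{0,1\}^k\setminus\{0\})$. Give every apex the fiber $\{0,1\}^k$, and translate one of these fibers by $-4x-(1,\dots,1)$. Then $NM(c)\subseteq[-1,N-1]^k$, and the coordinate sum is at least $4-k>0$ on this set. Lemma 4 c) applies.

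*Rulers.* Write $y_i=(0,pt\beta)$ with $\beta\in\mathbb Z$, and give every apex the tile $\{0,1\}^2$. By (4), for $x\in M(c+\sigma\tau)$ the number $N(x_2+\beta\sigma)$ lies in an interval of length $N-3$ that has integer endpoints and does not depend on $\sigma$. After translating one tile, this interval lies in $[1,N-1]$. Apply Lemma 4 a) in the unimodular coordinates $(\sigma,x_1,x_2+\beta\sigma)$. It gives a fence with four points above $c$ and four above $c+\tau$.

*Probes, when $t$ divides some $\alpha\in W$.* Take $\pi$ as in Lemma 7 a), with $\beta=N$. Let $y_j=p\pi_j$ for $j\in[n]$, and $y_j=0$ otherwise. Then (8) holds, and the last summand in (3) is $p\,\pi(\Delta_\kappa)$.

For a pair in $\mathcal P$, (1) and admissibility show that some primitive form $\omega$ vanishes on this summand. For $\kappa^*$, let $\omega$ be the second coordinate, which maps the summand into $[-p,p]$. In either case, choose unimodular coordinates in which $\omega$ is the second one, and give each apex the tile $\{0,1\}^2$ in these coordinates.

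Then $\omega(NM(c))$ lies in an interval with integer endpoints. Its length is $N-2|\kappa|\le N-2$ in the first case, and $(N-2p-2)+2p=N-2$ in the second. After a translation, Lemma 4 a) applies. The resulting set is in $S_t$-convex position and has four points above each block. Hence $h(S_t)=\rho$.

*Probes, for arbitrary $t\ge N$.* Let $y_1=(p,0)$, $y_2=(2p,0)$, $y_3=(0,p)$, and $y_j=0$ otherwise. Again (8) holds. Carry out the construction for all cells other than the probes, and then delete the point above $a_3$. This can only shrink the sets $M$, so the fences remain valid.

All remaining fibers above $a_j,a_j'$, for $0\le j\le r$, lie in $\mathbb R\times\{0\}$. So $NM(c)\subseteq Z+(\mathbb R\times\{0\})$ for every probe. With the tiles $\{0,1\}^2$ and a translation, Lemma 4 a) applies. The resulting set has $\rho-1$ points. $\square$

**Theorem 12** *Let $W$ be a recursively enumerable set of positive integers. There are positive integers $d,\rho,t_0$, a finite set $V_0\subseteq\mathbb Z^{d-2}$ and vectors $a,e\in\mathbb Z^{d-2}$ such that, for every integer $t\ge t_0$, the set*

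$$S_t=\big(\operatorname{conv}(V_0\cup\{a+te\})\times\mathbb R^2\big)\cap\mathbb Z^d$$

*satisfies $f(S_t)=h(S_t)=\rho$ if $t$ divides an element of $W$, and $f(S_t)=h(S_t)=\rho-1$ otherwise.*

*Proof.* Identify $\Lambda$ with $\mathbb Z^{d-2}$ by choosing a basis. Let $V_0$ consist of the vertices of $Q_t$ other than $a_*$, and take $a=a_*'+\delta_4$, $e=p\tau$ and $t_0=N$. The statement follows from Theorem 1, the bound $h(S_t)\le\rho$, and Lemmas 10 and 11. $\square$

**Corollary 13** *There is a family $(S_t)_{t\ge t_0}$ as in Theorem 12, in a fixed dimension $d$, such that:*

a) *no algorithm computes $h(S_t)$ or $f(S_t)$ from $t$;*

b) *there is no computable function $R$ such that, for all $t\ge t_0$, the box $[-R(t),R(t)]^d$ contains $h(S_t)$ points in $S_t$-convex position.*

*Proof.* Let $W$ contain the $i$th prime exactly when the $i$th Turing machine halts. An integer $t\ge2$ divides an element of $W$ if and only if $t\in W$, which is undecidable. This proves a). One can decide whether a given finite set is in $S_t$-convex position. So a function $R$ as in b) would allow us to compute $h(S_t)$ by enumeration. $\square$

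The constant $\rho$ is the number of residue classes modulo $2$ that meet $S_t$. Indeed, that number is a multiple of $4$ lying between $h(S_t)\ge\rho-1$ and $\rho$. The parity argument thus determines $h(S_t)$ up to an error of at most one, but no algorithm can tell when it is exact.

## 5 Cartesian products

For a discrete set $S$, the effect of a continuous factor is given by the formula $h(S\times\mathbb R^k)=h(S)h(\mathbb R^k)$ of [10]. We show that for an integer factor one cannot decide whether the corresponding formula holds. Recall that $h(\mathbb Z)=2$.

**Theorem 14** *The family in Theorem 12 can be chosen so that, for every $t\ge t_0$,*

$$h(S_t\times\mathbb Z)=h(S_t)h(\mathbb Z)\iff t\text{ divides an element of }W.$$

*In particular, there is a fixed $d$ such that it is undecidable, for rational polyhedra $P\subseteq\mathbb R^d$ with $S=P\cap\mathbb Z^d$ nonempty, whether $h(S\times\mathbb Z)=h(S)h(\mathbb Z)$.*

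*Proof.* We use the family constructed in Section 3. If $t$ divides an element of $W$, the product inequality and the parity argument give

$$2\rho=2h(S_t)\le h(S_t\times\mathbb Z)\le2\rho.$$

Otherwise $2h(S_t)=2\rho-2$, and it suffices to find $2\rho-1$ points in $(S_t\times\mathbb Z)$-convex position.

Let $T$ be the set of $\rho-1$ points from the proof of Lemma 11, whose fiber above $a_3$ is empty. If $U$ fences $M$, then $U\times\{0,1\}$ fences $M\times[0,1]$, because an integer point of the convex hull lies in one of the two extreme layers. So $T\times\{0,1\}$ satisfies Lemma 3 b) with $k=3$.

Its fiber above $\tilde a_3$ has six points. Replace this fiber by the seven points of $(x_{a_3},0)+(\{0,1\}^3\setminus\{0\})$. Only two cells lie in faces that involve $\tilde a_3$ in the list of Section 3.2. At the midpoint of $[a_3,\tilde a_3]$, the set $M$ remains empty. For the trimmer of $a_3$, choose the fibers above the apexes and the center as in the proof of Lemma 11, with $k=3$. Each of these fibers still has eight points. Lemma 3 b) now gives $h(S_t\times\mathbb Z)\ge2\rho-1$.

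The last statement follows by choosing $W$ as in Corollary 13. $\square$

Our construction does not determine the least dimension in which Corollary 13 holds. It also leaves open whether the particular equality $h(P\cap\mathbb Z^d)=2^d$ is decidable.
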